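\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[parfill]{parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Sharp smoothness thresholds for structural identifiability in nonlinear latent factor models with a Gaussian process prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured factor models are used to measure unobserved traits, and a fitted factor can be interpreted only if the data determine it. We study the nonlinear model of Zhang, Wang and Shi (2025), in which each of a fixed number of manifest variables has an unknown link with a Gaussian process prior. Their identifiability condition concerns the squared exponential kernel, with the links integrated out. We determine when a factor is identifiable for the realized links, against all competing models with Borel links. For every design and every loading matrix, each factor has an explicit threshold. It is almost surely identifiable up to location and scale if the smoothness $H$ of the prior exceeds the threshold, and almost surely not if $H$ is below it. Only equality is left open, and equality never occurs for the squared exponential kernel. For generic loadings, a design that identifies all factors under that kernel continues to do so as long as every $s$ factors are measured by more than $s/H$ variables, and this count is sharp. The links may be nowhere monotone and nowhere differentiable. Posterior consistency is established above the threshold.
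\end{abstract}

\section{Introduction}

Factor analysis explains the dependence among many measurements by a few latent traits. Different sets of factors can fit the data equally well, so identifiability has to be settled before the factors are interpreted. The classical remedy is to set some loadings to zero (Anderson and Rubin, 1956).

In a structured factor model these zeros are recorded by a design matrix. Let $S_j$ be the set of factors on which the $j$-th manifest variable, or item, loads. For a known link, Chen et al.\ (2020) showed that factor $k$ is identifiable exactly when
\begin{equation}\label{old}
\bigcap_{j:\,k\in S_j}S_j=\{k\},
\end{equation}
where an intersection over no items is taken to be empty. Leeb (2021) gave a non-asymptotic version, and Cui and Xu (2026) added orthogonality constraints. These results assume that the loadings of each block of items with a common pattern have full column rank.

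Zhang et al.\ (2025) gave every item an unknown link with a Gaussian process (GP) prior. Their Theorem 1 states that \eqref{old} remains necessary and sufficient, under the block rank assumption, for a squared exponential kernel with given hyperparameters. The distributions compared there have the links integrated out. Their covariances reveal the distances between the linear indices, which brings the problem back to the linear one. A data set, however, contains only one realization of each link. The theorem does not say whether other links and other factors can reproduce that realization.

Fixed unknown links have been studied as post-nonlinear mixtures (Taleb and Jutten, 1999; Yang et al., 2020). The closest result is that of Lyu and Fu (2022), who remove invertible links by using linear relations among the loading vectors. Their theorem assumes twice differentiability, generic loadings without zeros, and $K<J\le K(K+1)/2$ for $J$ items and $K$ factors. The idea that an additive relation fixes a scale of measurement is much older (Luce and Tukey, 1964). Other nonlinear factor models are identified through anchor items (Moran et al., 2022; Moran and Krishnan, 2026), or through a version of \eqref{old} for smooth invertible mixtures of independent factors (Zheng et al., 2022). None of these results covers links drawn from a stationary GP, which are not invertible and may have uncountable level sets.

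In this paper we solve the problem for the realized links, apart from one value of the smoothness for each factor. There are three contributions. First, we find the critical smoothness of each factor, for arbitrary designs and loadings. No block rank assumption is made, and the competing model is not tied to the kernel or its hyperparameters. Second, we obtain a necessary and sufficient condition for the squared exponential kernel and for a large deterministic class of links. It shows that \eqref{old} separates a factor from the others but need not fix its scale of measurement. Third, we prove posterior consistency with $J$ fixed. The main new step is a counting argument: a competing model would force the true links to take equal values on a large grid, in more ways than a sufficiently smooth GP allows.

Section 2 defines the model and states the identifiability results. Section 3 treats posterior consistency, Section 4 works out some designs, and Section 5 concludes. Conditions and proofs are collected in the Appendix.

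\section{Model description: setup and identifiability}

\subsection{Nonlinear structured latent factor model}

Fix $J$ items, $K\ge2$ factors and a design matrix $Q=(q_{jk})\in\{0,1\}^{J\times K}$ with no zero row, and put $S_j=\{k:q_{jk}=1\}$. The model is
\begin{equation}\label{model}
Y_{ij}=f_j(a_j^\top x_i)+\varepsilon_{ij},\qquad j=1,\dots,J,\quad i=1,2,\dots,
\end{equation}
with independent $N(0,\sigma^2)$ errors. The loading matrix $A$, with rows $a_j^\top$, belongs to
\[
\mathcal A_Q=\{A:\ a_{jk}\ne0\text{ if and only if }q_{jk}=1\}.
\]
The scores are independent copies of a random vector $x$, independent of the errors. From now on $x_k$ denotes the $k$-th coordinate of $x$. We call $x$, or its law, \emph{admissible} if this law is equivalent to Lebesgue measure on some connected open subset of $\R^K$. The law and the open set are unknown, and the factors may be dependent.

The links have independent stationary GP priors (Assumption A1 in Appendix A.1). The \emph{smoothness} of the prior is the number $H\in(0,1]$ for which
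\begin{equation}\label{smooth}
\E\{f_j(h)-f_j(0)\}^2=|h|^{2H+o(1)}\qquad(h\to0).
\end{equation}
The squared exponential kernel has $H=1$, the exponential kernel has $H=1/2$, and the Mat\'ern kernel of order $\nu$ has $H=\min(\nu,1)$, whatever their amplitudes and length scales.

\subsection{Structural identifiability}

\textbf{Definition 1.} Let $x$ be admissible. A model $(x',A',f')$ is \emph{equivalent} to $(x,A,f)$ if $x'$ is admissible and jointly distributed with $x$, $A'\in\mathcal A_Q$, the links $f'_j$ are Borel, and
\[
f_j(a_j^\top x)=f'_j(a_j'^\top x')\quad\text{almost surely, for every }j.
\]
Factor $k$ is \emph{structurally identifiable} at $(A,f)$ if, for every admissible $x$ and every equivalent model, $x_k=\alpha x'_k+\beta$ almost surely for some constants $\alpha\neq0$ and $\beta$. It is \emph{weakly identifiable} if we always have $x_k=\phi(x'_k)$ almost surely for some Borel function $\phi$.

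Independent copies of $(x,x')$ give two score matrices under which the whole array $(Y_{ij})$ has the same law. For scores with finite variance, structural identifiability says that their centered $k$-th columns are asymptotically parallel. This is the angle criterion of Chen et al.\ (2020) and Zhang et al.\ (2025). Centering is needed even when the links are integrated out, since a stationary kernel does not detect a shift of all the scores.

Definition 1 also covers identification from the marginal law of one response vector $Y$. Suppose that two models have bounded mean vectors and the same law of $Y$. Their error variances agree, because a bounded random vector has no nondegenerate Gaussian convolution factor. Their mean vectors then have the same law, and gluing along this law makes the models equivalent.

For a set $T$ of items let $V_T=\operatorname{span}\{a_j:j\in T\}$ and $r(T)=\dim V_T$. Let $e_k$ be the $k$-th unit vector. We say that $T$ \emph{separates} $k$ if
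\begin{equation}\label{sep}
e_k\in\operatorname{span}\{a_j:\ j\in T,\ l\notin S_j\}\qquad\text{for every }l\ne k,
\end{equation}
and that $T$ \emph{calibrates} $k$ if
\begin{equation}\label{cal}
e_k\in\operatorname{span}\{a_j:\ j\in T,\ S_j\ne\{k\}\}.
\end{equation}
Condition \eqref{sep} is a rank condition of the kind used in linear factor analysis. Condition \eqref{cal} prevents nonlinear rescaling of the factor.

The smoothness decides which items may be used in these conditions. Put
\[
\varphi_H(T)=H|T|-r(T).
\]
This function is supermodular, so its maximizers are closed under unions and intersections. Let $T_H$ be the largest maximizer. These sets increase with $H$; in matroid theory they form the principal partition (Fujishige, 2009). With $\inf\emptyset=\infty$, define
\begin{align*}
H_k&=\inf\{H\in(0,1]:\ T_H\text{ separates and calibrates }k\},\\
H_k^{w}&=\inf\{H\in(0,1]:\ T_H\text{ separates }k\}.
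\end{align*}

\textbf{Theorem 1.} Let $A\in\mathcal A_Q$ be arbitrary, and let the prior satisfy A1 with smoothness $H$. The following hold for almost every draw $f$ of the links.
\begin{enumerate}
\item[(i)] Factor $k$ is structurally identifiable if $H>H_k$, and is not if $H<H_k$.
\item[(ii)] Factor $k$ is weakly identifiable if $H>H_k^w$, and is not if $H<H^w_k$.
\item[(iii)] If the set of all items separates and calibrates $k$, then $H_k\le1-1/J$. Otherwise $H_k=\infty$. Hence, for $H=1$, factor $k$ is structurally identifiable if and only if the set of all items satisfies \eqref{sep} and \eqref{cal}.
\end{enumerate}

The exceptional set of links does not depend on the law of the scores or on the competing model. The counterexamples below the thresholds use standard Gaussian $x$ and continuous links. When $H=1$ or $e_k\notin V_{T_H}$, they exist for every admissible $x$.

The first corollary returns to the kernel and the rank assumption of Zhang et al.\ (2025).

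\textbf{Corollary 1.} Let $H=1$, and suppose that $r(\{j:S_j=S\})=|S|$ for every pattern $S$ that occurs in $Q$. For almost every $f$, factor $k$ is structurally identifiable if and only if \eqref{old} holds and some item loads on both $k$ and another factor. If at least two items load on $k$, then \eqref{old} alone is necessary and sufficient for weak identifiability.

For generic loadings the thresholds can be read from the design. Let $n(S)$ be the number of items that load on at least one factor in $S$.

\textbf{Corollary 2.} For Lebesgue almost every $A\in\mathcal A_Q$, the thresholds depend only on $Q$. If $H_1,\dots,H_K$ are finite, then
\[
\max_k H_k=\max_{\emptyset\ne S\subset\{1,\dots,K\}}\frac{|S|}{n(S)} .
\]

The criterion for $H=1$ also holds without a prior.

\textbf{Theorem 2.} Let $A\in\mathcal A_Q$, and let the links be Borel functions satisfying A2 and A3. Then factor $k$ is structurally identifiable if and only if the set of all items separates and calibrates $k$. If it does not, identifiability fails for every admissible $x$.

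Theorem 2 covers all one-to-one Borel links, and all real analytic links that are neither periodic nor even about a point. The proofs are given in Appendix A.2.

\section{Asymptotic properties}

With $J$ fixed, an individual score cannot be estimated consistently, since changing it changes the means of only $J$ Gaussian observations. The appropriate target is the joint law of the responses and the factor. This law determines the conditional distribution of an individual's score given that individual's responses.

Let $\theta=(\rho,A,f,\sigma)$, where $\rho$ is the law of $x$, and let $\tilde x_k$ be $x_k$ standardized to mean zero and variance one. Let $d_k(\theta,\theta')$ be the Prokhorov distance between the laws of $(Y,\tilde x_k)$ under $\theta$ and of $(Y,\pm\tilde x_k)$ under $\theta'$, minimized over the sign. Write $Y^{(N)}$ for the responses of the first $N$ individuals.

\textbf{Theorem 3.} Let $\Pi$ be a prior under which $\rho$ is admissible with bounded support and $A\in\mathcal A_Q$. Suppose that, given $A$ and the possibly random hyperparameters, the links satisfy A1 with $H>H_k$. Then, for $\Pi$-almost every true value $\theta_*$ and every $\epsilon>0$,
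\[
\Pi\{d_k(\theta,\theta_*)<\epsilon\mid Y^{(N)}\}\to1\quad\text{almost surely as }N\to\infty.
\]

\section{Examples}

The loadings are generic in this section. The designs in (i) and (ii) are those simulated by Zhang et al.\ (2025).

\textit{(i) Simple structure.} Each of two factors has $J/2$ items of its own. Then $H_k^w=2/J$ and $H_k=\infty$. Although \eqref{old} holds, the links can absorb any increasing diffeomorphism of either factor. By Theorem 1(iii), adding one item that loads on both factors makes both structurally identifiable when $H=1$.

\textit{(ii) Mixed structures.} Let $K=3$, with $J/3\ge2$ items on each pair of factors. Corollaries 1 and 2 and symmetry give $H_k=3/J$. Next let $K=5$, with $J/5\ge2$ items on each cyclic triple $\{l,l+1,l+2\}$. The items that omit a given factor span the other four coordinates, so the thresholds are finite, and Corollary 2 gives $H_k=5/J$. This includes $J=10$, where the block rank assumption fails. That design is identifiable for Mat\'ern order $\nu>1/2$ and not for $\nu<1/2$.

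\textit{(iii) Unequal thresholds.} Take ten items with pattern $\{1\}$, ten with pattern $\{1,2\}$ and two with pattern $\{2,3\}$. The set $T_H$ is empty for $H<1/10$, consists of the first twenty items for $1/10\le H<1/2$, and contains all items for $H\ge1/2$. Hence $(H_1,H_2,H_3)=(1/10,1/2,\infty)$. When $H<1/2$, the last two links are too rough to separate factor 2 from factor 1.

\section{Discussion}

We have shown that structural identifiability depends jointly on the design and on the smoothness of the links. The smoothness selects the items $T_H$, and two rank conditions on those items decide the question. In practice, cross-loadings are needed to fix the scale of a factor, and rougher links need more items.

Our definition allows far more competing links than that of Zhang et al.\ (2025). In exchange, the scores are sampled from a density, and the loadings that $Q$ leaves free are nonzero. Three questions remain open: identifiability at $H=H_k$, whether the counterexamples can always be given bounded scores, and the rate of contraction in Theorem 3.

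\section*{References}
{\small
Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp.} 5, 111--150.

Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 137, 277--299.

Chen, Y., Li, X. and Zhang, S. (2020). Structured latent factor analysis for large-scale data: identifiability, estimability, and their implications. \emph{J. Amer. Statist. Assoc.} 115, 1756--1770.

Cui, C. and Xu, G. (2026). Statistical analysis of block structured latent variable models. arXiv:2608.10328.

Doob, J. L. (1949). Application of the theory of martingales. In \emph{Le calcul des probabilit\'es et ses applications}, 23--27. CNRS.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. \emph{J. Res. Nat. Bur. Standards} 71B, 241--245.

Fujishige, S. (2009). Theory of principal partitions revisited. In \emph{Research Trends in Combinatorial Optimization}, 127--162. Springer.

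Kahane, J.-P. (1985). \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press.

Leeb, W. (2021). A note on identifiability conditions in confirmatory factor analysis. \emph{Statist. Probab. Lett.} 178, 109190.

Luce, R. D. and Tukey, J. W. (1964). Simultaneous conjoint measurement. \emph{J. Math. Psych.} 1, 1--27.

Lyu, Q. and Fu, X. (2022). Provable subspace identification under post-nonlinear mixtures. arXiv:2210.07532.

Moran, G. E. and Krishnan, A. (2026). Nonlinear multi-study sparse factor analysis. arXiv:2601.18128.

Moran, G. E., Sridhar, D., Wang, Y. and Blei, D. M. (2022). Identifiable deep generative models via sparse decoding. arXiv:2110.10804.

Pinkus, A. (2015). \emph{Ridge Functions}. Cambridge University Press.

Rubinfeld, R. and Sudan, M. (1996). Robust characterizations of polynomials with applications to program testing. \emph{SIAM J. Comput.} 25, 252--271.

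Taleb, A. and Jutten, C. (1999). Source separation in post-nonlinear mixtures. \emph{IEEE Trans. Signal Process.} 47, 2807--2820.

Yang, B., Fu, X., Sidiropoulos, N. D. and Huang, K. (2020). Learning nonlinear mixtures: identifiability and algorithm. arXiv:1901.01568.

Zhang, Y., Wang, X. and Shi, J. Q. (2025). Bayesian analysis of nonlinear structured latent factor models using a Gaussian process prior. arXiv:2501.02846.

Zheng, Y., Ng, I. and Zhang, K. (2022). On the identifiability of nonlinear ICA: sparsity and beyond. arXiv:2206.07751.
}

\appendix
\section{Technical details}

\subsection{Regularity conditions}

\textbf{A1} The links are independent centered stationary Gaussian processes on $\R$. Each has continuous paths, has a spectral density, and satisfies \eqref{smooth}.

\textbf{A2} Each link is \emph{asymmetric}: for every $\lambda\ne0$ and $\beta$ with $(\lambda,\beta)\neq(1,0)$, the set $\{t:f_j(\lambda t+\beta)=f_j(t)\}$ is Lebesgue null.

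\textbf{A3} For each $j$, the real line is, up to a null set, a countable union of Borel sets on each of which $f_j$ is one-to-one.

We use three standard consequences of A1. The paths are locally H\"older of every order below $H$, by Kolmogorov's criterion. The values of $f_j$ at distinct points have a nonsingular covariance, because a nonzero trigonometric polynomial has isolated zeros. Each process is mixing, because it is Gaussian and its covariance tends to zero.

An asymmetric function has null level sets, since a set of positive measure overlaps its small translates in positive measure. If an analytic function is not asymmetric, then $f(\lambda t+\beta)=f(t)$ identically, so $f$ is constant ($|\lambda|\ne1$), periodic ($\lambda=1$) or even about a point ($\lambda=-1$). This justifies the remark after Theorem 2.

\subsection{Proofs}

Fix $k$, and call item $j$ \emph{pure} if $S_j=\{k\}$. Let $T_H^-$ be the smallest maximizer of $\varphi_H$. By extremality,
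\begin{align}
H|T_H^-\setminus W|&>r(T_H^-)-r(W)&&\text{for }W\subsetneq T_H^-,\label{inner}\\
H|D|&<r(T_H\cup D)-r(T_H)&&\text{for nonempty $D$ disjoint from }T_H.\label{outer}
\end{align}
Moreover $T_{H'}\subset T_H^-$ when $H'<H$. Indeed, with $T=T_{H'}$ and $U=T_H^-$, supermodularity gives
\[
0\ge\varphi_H(T\cup U)-\varphi_H(U)\ge\varphi_H(T)-\varphi_H(T\cap U)\ge(H-H')|T\setminus U|.
\]

For two equivalent models write $t_j=a_j^\top x$ and $t'_j=a_j'^\top x'$, and let $\Omega'$ be the connected open set associated with $x'$. Item $j$ is \emph{countably matched} if there are Borel functions $\psi_{j,1},\psi_{j,2},\dots$ such that almost surely $t_j=\psi_{j,m}(t'_j)$ for some $m$.

Lemmas 1 and 2 show that the items in $T_H^-$ are countably matched. Lemmas 3 and 4 turn this into identifiability. Lemma 5 supplies the counterexamples. We begin with a standard covering argument (see Kahane, 1985).

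\textbf{Lemma 1.} Assume A1. Let $u_i,v_i$ be affine functions on $\R^d$, let $j_i$ be items, and put $Z_i(z)=f_{j_i}(u_i(z))-f_{j_i}(v_i(z))$ for $i=1,\dots,M$. Call $z$ regular if $Z(z)$ has a nonsingular covariance. If $HM>d$, then almost surely $Z$ has no regular zero. In particular, A2 holds almost surely.

\textbf{Proof.} Choose $\eta<H$ with $\eta M>d$. The regular set is open, so it suffices to treat a compact subset. On it the densities of $Z(z)$ are uniformly bounded. Take a $\delta$-net of this subset with $O(\delta^{-d})$ points. If $Z$ has a zero and has $\eta$-H\"older constant at most $R$ there, then $|Z|\le R\delta^\eta$ at some point of the net. This has probability $O(\delta^{\eta M-d})$. Let $\delta\to0$ and then $R\to\infty$.

For the last claim take $Z_i(t,h,s,g)=f_j(t+ih)-f_j(s+ig)$ with $M>4/H$. If $f_j$ is not asymmetric, then $f_j(\lambda t+\beta)=f_j(t)$ on a set of positive measure inside an interval that is disjoint from its image under $t\mapsto\lambda t+\beta$. This set contains an arithmetic progression of $M$ distinct points. The progression and its image give a regular zero. \done

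\textbf{Lemma 2.} Assume A1. For almost every $f$, for every admissible $x$ and every equivalent model, all items in $T=T_H^-$ are countably matched.

\textbf{Proof.} \emph{Step 1: a configuration that almost surely does not occur.} Let $W\subsetneq T$. By \eqref{inner} there is an integer $L$ with
\begin{equation}\label{count}
H|T\setminus W|(1-1/L)>r(T)-r(W)+|W|/L.
\end{equation}
Consider families $(z_p)$ of points in $\R^K$, indexed by the $n=L^{|T|}$ elements $p$ of $\{1,\dots,L\}^T$, such that
\begin{enumerate}
\item[(a)] for $j\in W$, $a_j^\top z_p$ does not depend on $p_j$;
\item[(b)] for $j\in T\setminus W$, $f_j(a_j^\top z_p)$ does not depend on $p_j$;
\item[(c)] for $j\in T\setminus W$, the $n$ numbers $a_j^\top z_p$ are distinct.
\end{enumerate}
By orthogonal projection we may take $z_p\in V_T$. The families satisfying (a) then form a vector space of dimension at most $n\{r(T)-r(W)\}+|W|n/L$. Condition (b) consists of $M=|T\setminus W|\,n(1-1/L)$ equations, each comparing an index $p$ with $p_j\ne1$ to the index obtained by setting $p_j=1$. Condition (c) makes the family a regular point for these equations. By \eqref{count} and Lemma 1, almost surely no such family exists.

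Fix $f$ for which this holds for every $W\subsetneq T$, and for which A2 holds. The rest of the proof uses nothing else about $f$.

\emph{Step 2: construction of a family.} Take an equivalent model, and let $\pi_j(s,\cdot)$ be the conditional law of $t_j$ given $t'_j=s$. Every atom of this law is one of its quantiles at a rational level, and these quantiles are Borel in $s$. So $j$ is countably matched if $\pi_j(t'_j,\{t_j\})>0$ almost surely.

Suppose that this fails for some $j\in T$. By splitting into countably many events, we find $W\subsetneq T$, Borel functions $\psi_j$, and a Borel set $G$ with $\Pr\{(x,x')\in G\}>0$, on which the mean vectors of the two models agree and
\[
t_j=\psi_j(t'_j)\quad(j\in W),\qquad \pi_j(t'_j,\{t_j\})=0\quad(j\in T\setminus W).
\]
Let $y_*\in\Omega'$ be a density point of $E=\{y\in\Omega':\Pr((x,x')\in G\mid x'=y)>0\}$. Draw $y$ uniformly from the ball $B(y_*,\delta)$. Independently, for $j\in T$ and $1\le i\le L$, draw $v_{j,i}$ uniformly from the $\delta$-ball of the hyperplane orthogonal to $a'_j$. Put
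\[
y_p=y+\sum_{j\in T}v_{j,p_j}.
\]
Each $y_p$ lies in $B(y_*,(J+1)\delta)$ and has density $O(\delta^{-K})$. For small $\delta$ this ball lies in $\Omega'$, and with positive probability all $y_p$ lie in $E$. Given the $y_p$, draw the $z_p$ independently from the conditional laws of $x$ given $x'=y_p$. With positive probability $(z_p,y_p)\in G$ for all $p$. On this event (a) and (b) hold, because $a_j'^\top y_p$ does not depend on $p_j$.

\emph{Step 3: verification of (c).} Fix $j\in T\setminus W$ and $p\ne q$.

Suppose first that $p_i\ne q_i$ for some $i$ with $a'_i$ not parallel to $a'_j$. Then $(a_j'^\top y_p,a_j'^\top y_q)$ has a density on $\R^2$. By A2, the variable $f'_j(t'_j)=f_j(t_j)$ has no atoms, so the level sets of $f'_j$ are null in the interval $a_j'^\top\Omega'$. Hence $f'_j(a_j'^\top y_p)\ne f'_j(a_j'^\top y_q)$ almost surely. On our event this implies $a_j^\top z_p\ne a_j^\top z_q$.

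Otherwise $y_p-y_q$ has a density on the hyperplane orthogonal to $a'_j$, and given this difference $y_p$ has a density on $\Omega'$. The density of $x'$ is positive almost everywhere on $\Omega'$. Therefore the law of $((z_p,y_p),(z_q,y_q))$ is absolutely continuous with respect to that of two copies of $(x,x')$ that share the value of $t'_j$ and are conditionally independent given it. For such copies, the probability that the two values of $t_j$ coincide at a non-atom of $\pi_j(t'_j,\cdot)$ is zero. So again $a_j^\top z_p\ne a_j^\top z_q$ almost surely on our event.

Thus a family satisfying (a)--(c) exists, contrary to Step 1. \done

The next lemma localizes a classical fact about ridge functions (Pinkus, 2015). Its proof uses the self-correction argument of Rubinfeld and Sudan (1996).

\textbf{Lemma 3.} Let $b_0,\dots,b_m\in\R^K$ be nonzero, where $m\ge1$ and none of $b_1,\dots,b_m$ is parallel to $b_0$. Suppose that Borel functions $\Psi_g$ satisfy $\sum_{g=0}^m\Psi_g(b_g^\top y)=0$ on a set $E$ of positive measure. Then $\Psi_0(b_0^\top y)$ equals a polynomial in $b_0^\top y$ on a subset of $E$ of positive measure. If $E$ has full measure near a point, then such an equality holds almost everywhere near that point.

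\textbf{Proof.} Normalize $|b_0|=1$, and for $g\ge1$ choose $u_g$ with $b_g^\top u_g=0$ and $b_0^\top u_g=1$. Below, $R$ and $C$ are large constants depending only on these vectors. After translating a density point to the origin and dilating, we may assume that $B(0,R)\setminus E$ has measure at most $\epsilon$. Here $\epsilon$ is as small as we wish, and $\epsilon=0$ for the last assertion.

Put $\alpha_i=(-1)^{i+1}\binom mi$ and $\Lambda(t,h)=\sum_{i=1}^m\alpha_i\Psi_0(t+ih)$. Call $(t,h)$ good if $\Lambda(t,h)=\Psi_0(t)$, that is, if $\sum_{i=0}^m\alpha_i\Psi_0(t+ih)=0$. If all the points $y+h\sum_{g\in I}u_g$, $I\subset\{1,\dots,m\}$, lie in $E$, then the alternating sum of the identity over these points eliminates $\Psi_1,\dots,\Psi_m$ and shows that $(b_0^\top y,h)$ is good. By Fubini's theorem, the bad pairs with $|t|,|h|\le(m+1)^2$ have measure at most $C\epsilon$.

Fix $|t|\le1$, and let $h,h'$ be independent and uniform on $[-m-1,m+1]$. With probability at least $1-C\epsilon$ the pairs $(t+ih,h')$ and $(t+ih',h)$, $1\le i\le m$, are all good, and then
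\[
\Lambda(t,h)=\sum_{i,n=1}^m\alpha_i\alpha_n\Psi_0(t+ih+nh')=\Lambda(t,h').
\]
Hence $\Lambda(t,h)$ equals its median $P(t)$ with probability at least $1-C\epsilon$. The function $P$ is Borel. It equals $\Psi_0$ on $[-1,1]$ outside a set of measure $C\epsilon$, because at an exceptional $t$ at least half of the pairs $(t,h)$ are bad.

Now fix $t,s$ with $t,t+ms\in[-1,1]$, and let $h,h'$ be independent and uniform on $[-1,1]$. With probability at least $1-C\epsilon>0$,
\[
\sum_{i=0}^m\alpha_iP(t+is)=\sum_{i=0}^m\alpha_i\Lambda(t+is,h+ih')
=\sum_{n=1}^m\alpha_n\sum_{i=0}^m\alpha_i\Psi_0\big(t+nh+i(s+nh')\big)=0.
\]
The left side is not random, so all $m$-th differences of $P$ vanish. If $M$ is large, then for every $t$ in a given compact subset of $(-1,1)$ there is a small $s$ with $|P(t+is)|\le M$ for $1\le i\le m$. So $P$ is locally bounded. Dividing the difference equation by $s^m$ and letting $s\to0$ shows that its $m$-th distributional derivative vanishes. Thus $P$ is almost everywhere a polynomial, and both assertions follow. \done

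\textbf{Lemma 4.} Let $T$ separate and calibrate $k$. Consider two equivalent models in which every $j\in T$ is countably matched and $f_j$ is asymmetric. Then $x_k$ is almost surely a nonconstant affine function of $x'_k$.

\textbf{Proof.} For $l=1,\dots,K$ write $e_k=\sum_{j\in I_l}c_{lj}a_j$, with $I_l\subset T$, linearly independent $a_j$ and nonzero $c_{lj}$. By \eqref{sep} and \eqref{cal} we can arrange that no item in $I_l$ loads on $l$ when $l\ne k$, and that no item in $I_k$ is pure. By linear independence, each $I_l$ either contains no pure item or consists of a single pure item.

\emph{Step 1: affine relations on small events.} Let $I_l$ contain no pure item. We claim that every event $\mathcal E$ of positive probability contains another on which $x_k$ is a nonconstant affine function of $x'_k$, and each $t_j$, $j\in I_l$, is a nonconstant affine function of $t'_j$.

Shrink $\mathcal E$ so that $t_j=\psi_j(t'_j)$ on it for all $j\in T$, and put $E=\{y\in\Omega':\Pr(\mathcal E\mid x'=y)>0\}$. An identity in $x'$ that holds on $\mathcal E$ holds almost everywhere on $E$. Conversely, restricting $x'$ to a subset of $E$ of positive measure leaves a subevent of positive probability. We make such restrictions without changing notation.

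The functions
\begin{equation}\label{F}
F_i(y)=\sum_{j\in I_i}c_{ij}\psi_j(a_j'^\top y),\qquad i=1,\dots,K,
\end{equation}
have a common value $F(y)$ on $E$, and $x_k=F(x')$ on $\mathcal E$. For $i\ne k$, the function $F_i$ does not depend on $y_i$. Take a coordinate cube of which $E$ fills a fraction greater than $1-1/K$. Start from a uniform point $y$ of the cube, and resample the coordinates other than $y_k$ one at a time. With positive probability all $K$ points visited lie in $E$, and then $F$ takes the same value at all of them. Fixing the resampled coordinates by Fubini's theorem, we can shrink $E$ so that $F(y)=\phi(y_k)$ on it.

Partition $I_l$ into classes $D_1,\dots,D_m$ on which the $a'_j$ are parallel, with directions $b_1,\dots,b_m$. No $b_g$ is parallel to $e_k$, because $A'\in\mathcal A_Q$. On $\mathcal E$, the variable $s_g=\sum_{j\in D_g}c_{lj}t_j$ is a function of $b_g^\top x'$, and $\phi(x'_k)=\sum_gs_g$. After $m+1$ applications of Lemma 3 we may assume that $x_k=P_0(x'_k)$ and $s_g=P_g(b_g^\top x')$ on $\mathcal E$, for polynomials $P_0,\dots,P_m$. The identity
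\[
P_0(y_k)=\sum_{g=1}^mP_g(b_g^\top y)
\]
holds on a set of positive measure, and hence everywhere.

The vector $(t_j)_{j\in I_l}$ has a density, and so does $(s_1,\dots,s_m)$. Thus the range of $y\mapsto(P_g(b_g^\top y))_{g\ge1}$ is not null. This forces $b_1,\dots,b_m$ to be linearly independent and $P_1,\dots,P_m$ to be nonconstant. Differentiating the identity along vectors dual to the $b_g$ gives $\dot P_g(b_g^\top y)=\gamma_g\dot P_0(y_k)$, where the dot denotes a derivative and $\gamma_g$ is constant. Since $b_g$ is not parallel to $e_k$, both sides are constant. So $P_0,\dots,P_m$ all have degree one.

It follows that on $\mathcal E$ each $t_j$, $j\in D_g$, is a function of $s_g$. If $|D_g|\ge2$, then $(t_j,s_g)$ has a density, which makes this impossible. So the classes are singletons, and the claim is proved.

\emph{Step 2: one function for each item.} Let $j\in\bigcup_lI_l$. Apply Step 1 to a set $I_l$ containing $j$, or to $I_k$ if $j$ is pure. By exhaustion there are countably many distinct nonconstant affine maps $g_n$ such that almost surely $t_j=g_n(t'_j)$ for some $n$. When $t_j=g_n(t'_j)$, the value $t'_j$ lies almost surely in
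\[
B_n=\{s:f_j(g_n(s))=f'_j(s)\}.
\]
By asymmetry these sets have pairwise null intersections. So $t'_j$ determines $n$, and $t_j=\psi_j(t'_j)$ almost surely for a single Borel function $\psi_j$.

\emph{Step 3: conclusion.} With these $\psi_j$, the functions \eqref{F} agree almost everywhere on $\Omega'$, and their common value satisfies $x_k=F(x')$. The resampling argument shows that, on each coordinate cube in $\Omega'$, $F$ is almost everywhere a function of $y_k$. Apply the last assertion of Lemma 3 to the identity $F=F_k$. Near each point of $\Omega'$, $F$ then equals a polynomial in $y_k$ almost everywhere. Since $\Omega'$ is connected, this is the same polynomial throughout. By Step 1 it has degree one. \done

The last lemma shows that the items outside $T_H$ put no constraint on the mean vector. Its first half combines the Fourier method of Berman (1969) with a standard power counting bound. Let $\gamma$ be the standard Gaussian law on $\R^K$.

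\textbf{Lemma 5.} Let $T$ be a set of items, and let $B\subset T$ index a basis of $V_T$. Suppose that the links $f_j$, $j\notin T$, satisfy A1 with possibly different smoothness values $\kappa_j$, and that
\[
\sum_{j\in D}\kappa_j<r(T\cup D)-r(T)\qquad\text{for every nonempty $D$ disjoint from $T$.}
\]
Then almost surely the image of $\gamma$ under
\[
\Phi(y)=\big((a_j^\top y)_{j\in B},\ (f_j(a_j^\top y))_{j\notin T}\big)
\]
is equivalent to Lebesgue measure.

\textbf{Proof.} This is clear if $T$ contains all items. Otherwise let $b_j$, $j\notin T$, be the projection of $a_j$ on $V_T^\perp$. The family $(b_j)_{j\in D}$ has rank $\bar r(D)=r(T\cup D)-r(T)$. Choose $\tilde\kappa_j>\kappa_j$ and $\eta<1$ with $\sum_{j\in D}\tilde\kappa_j\le\eta\bar r(D)$ for all $D$.

We first show that $\prod_{j\notin T}|b_j^\top v|^{-\tilde\kappa_j}$ is integrable near $0$ in $V_T^\perp$. Suppose that all $s_j=|b_j^\top v|$ lie in $(0,1]$. The sets $D_u=\{j:s_j<e^{-u}\}$ are nested, so there is a linearly independent family $(b_j)_{j\in I}$ with $|I\cap D_u|=\bar r(D_u)$ for all $u$. Hence
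\[
\sum_{j\notin T}\tilde\kappa_j\log(1/s_j)=\int_0^\infty\sum_{j\in D_u}\tilde\kappa_j\,du\le\eta\sum_{j\in I}\log(1/s_j).
\]
The product is therefore at most the sum of $\prod_{j\in I}|b_j^\top v|^{-\eta}$ over all linearly independent families, and each term is locally integrable.

Fix $z\in V_T$ and a small ball $O\subset V_T^\perp$. Let $\mu$ be the image of Lebesgue measure on $O$ under $w\mapsto(f_j(a_j^\top(z+w)))_{j\notin T}$. Integrating Gaussian characteristic functions and using \eqref{smooth}, we obtain
\[
\E\int|\hat\mu(\xi)|^2d\xi\le C\int_O\int_O\prod_{j\notin T}|b_j^\top(w-\tilde w)|^{-\tilde\kappa_j}\,dw\,d\tilde w<\infty .
\]
So $\mu$ almost surely has a density. Cover $V_T^\perp$ by countably many such balls and apply Fubini's theorem in $z$. It follows that the image of $\gamma$ under $\Phi$ almost surely has a density $p(f,\cdot)$, which we may take jointly measurable.

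It remains to prove positivity. Choose $v\in V_T^\perp$ with $a_j^\top v\ne0$ for all $j\notin T$. The shift $\tau f=(f_j(\cdot+a_j^\top v))_{j\notin T}$ is a product of mixing transformations, so it is ergodic. It replaces $\Phi$ by $\Phi(\cdot+v)$. Translates of $\gamma$ are equivalent to $\gamma$, so $p(f,\cdot)$ and $p(\tau f,\cdot)$ are positive on the same set, up to a null set. Thus, for almost every $u$, the event $\{p(f,u)>0\}$ is almost surely invariant and has probability $0$ or $1$. Finally, $\E\,p(f,\cdot)$ is the density of $\Phi(y)$ when $y\sim\gamma$ is independent of $f$. By stationarity this is a nonsingular Gaussian density. So the probability is $1$ for almost every $u$, and Fubini's theorem finishes the proof. \done

\textbf{Proof of Theorem 1.} \emph{Sufficiency.} Let $T=T_H^-$, and recall that it contains $T_{H'}$ for every $H'<H$. If $H>H_k$, then $T$ separates and calibrates $k$, and Lemmas 1, 2 and 4 give structural identifiability.

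If $H>H^w_k$, then $T$ separates $k$, and we need only treat the case where it does not calibrate $k$. Let $U$ be the set of pure items in $T$. Then $r(T)-r(T\setminus U)=1$, so $H|U|>1$ by \eqref{inner}. Put $F(s)=(f_j(a_{jk}s))_{j\in U}$. For fixed $s$, Lemma 1 with $d=1$ shows that almost surely $F(\tilde s)\ne F(s)$ for all $\tilde s\ne s$. By Fubini's theorem, $F$ is almost surely one-to-one on a Borel set of full measure, where it has a Borel inverse. In any equivalent model $F(x_k)=(f'_j(a'_{jk}x'_k))_{j\in U}$. Hence $x_k$ is a Borel function of $x'_k$.

\emph{Necessity.} Now let $T=T_H$. If $H<H^w_k$, then $T$ does not separate $k$. If $H<H_k$, then it fails to separate or fails to calibrate $k$. By \eqref{outer}, Lemma 5 applies to $T$. The mean vector of the model is a function of $\Phi(x)$.

We use the following construction. Suppose that a Borel map $\Phi'$ sends $\gamma$ to a law equivalent to Lebesgue measure, and that $Z$ also has such a law. Given $Z$, draw $x'$ from the conditional law of $\gamma$ given $\Phi'=Z$. Then $\Phi'(x')=Z$. The density of $x'$ with respect to $\gamma$ is the ratio of the two densities evaluated at $\Phi'$, which is positive almost everywhere. So $x'$ is admissible.

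\textbf{Case 1}: $e_k\notin V_T$. Add an auxiliary item with loading $e_k$ and an independent link $f_0$ with covariance $\exp(-|h|^{2\kappa_0})$. For small $\kappa_0$, the inequalities of Lemma 5 still hold. So, for almost every $f$, there is a continuous $f_0$ such that $(\Phi(x),f_0(x_k))$ has a density for every admissible $x$. The graph of a Borel function is null, so $x_k$ is not almost surely a function of $\Phi(x)$.

Keep $A$ and $f$, and let $x'$ be a conditionally independent copy of $x$ given $\Phi(x)$. This is an equivalent model. If $x_k=\phi(x'_k)$, then $x_k$ is conditionally independent of itself given $\Phi(x)$, and hence is a function of $\Phi(x)$. This contradiction shows that weak identifiability fails.

\textbf{Case 2}: $e_k\in V_T$, and \eqref{sep} fails for some $l\ne k$. Choose $v$ with $v_k=1$ and $a_j^\top v=0$ for all $j\in T$ with $l\notin S_j$. Put $M=I+\epsilon ve_l^\top$. Let $a'_j=M^\top a_j$ for $j\in T$, let $a'_j=a_j$ otherwise, and keep the links. For small $\epsilon\neq0$ we have $A'\in\mathcal A_Q$, the rank of $T$ is unchanged, and no set of items loses rank. So Lemma 5 also applies to the map $\Phi'$ built from $A'$ with the same $B$.

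Take $x\sim\gamma$, and construct $x'$ with $\Phi'(x')=\Phi(x)$. Then $a^\top Mx'=a^\top x$ for every $a\in V_T$, and the means of the items outside $T$ agree. The models are equivalent, and $x_k=x'_k+\epsilon x'_l$. Since $x'$ has a density, weak identifiability fails.

\textbf{Case 3}: $T$ separates $k$ but does not calibrate it. Then $V_T$ is the direct sum of $\R e_k$ and the span of the non-pure items in $T$. Let $B$ consist of one pure item $j_0$ and a basis of those non-pure items. Take $x\sim\gamma$, and let $Z$ be $\Phi(x)$ with the coordinate $a_{j_0k}x_k$ replaced by $a_{j_0k}(x_k+x_k^3)$. Construct $x'$ with $\Phi(x')=Z$, so that $x'_k=x_k+x_k^3$. For pure $j\in T$ define $f'_j(a_{jk}(s+s^3))=f_j(a_{jk}s)$. Keep $A$ and the other links. The models are equivalent, so structural identifiability fails.

This proves (i) and (ii). When $T$ contains all items, as it does for $H=1$, there are direct constructions that work for any admissible $x$ and any Borel links. If \eqref{sep} fails, take $x'=M^{-1}x$ and $A'=AM$. If \eqref{cal} fails, take $x'=x+x_k^3v$, where $v_k=1$ and $v$ is orthogonal to all non-pure rows, and change the pure links as in Case 3. Both maps are diffeomorphisms of $\R^K$, so they preserve admissibility.

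\emph{Proof of (iii).} If the set of all items fails \eqref{sep} or \eqref{cal}, then so does every subset, and $H_k=\infty$. Suppose that it satisfies both. Let $T_*$ be the set of items that have a nonzero coefficient in some linear relation among the rows of $A$. An item outside $T_*$ has the same coefficient in every expansion of $e_k$ in the rows. If that coefficient were nonzero, the item would be pure by \eqref{sep} and not pure by \eqref{cal}. Hence $T_*$ separates and calibrates $k$.

For $H>1-1/J$, a maximizer of $\varphi_H(T)=\{|T|-r(T)\}-(1-H)|T|$ must maximize the integer $|T|-r(T)$. This is the dimension of the space of linear relations supported on $T$. So $T_*\subset T_H$, and $H_k\le1-1/J$. \done

\textbf{Proof of Corollary 1.} Under the rank assumption, a union of blocks spans all the coordinates on which it loads. For the set of all items, \eqref{sep} is therefore equivalent to \eqref{old}, and \eqref{cal} says that some non-pure item loads on $k$. Theorem 1(iii) gives the first claim. If \eqref{old} fails, then $H^w_k=\infty$. The only case left for the second claim is that all items loading on $k$ are pure and there are at least two of them. They then belong to $T_*$ and separate $k$, so $H^w_k\le1-1/J$. \done

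\textbf{Proof of Corollary 2.} For generic $A$, the rank of each submatrix is the size of a maximum matching in the corresponding part of $Q$ (Edmonds, 1967). Also, $e_k\in V_T$ exactly when deleting column $k$ lowers the rank of the rows in $T$. So the thresholds depend only on $Q$.

Put $\Gamma(D)=\bigcup_{j\in D}S_j$. K\H{o}nig's theorem gives $r(T)=\min_{D\subset T}\{|T\setminus D|+|\Gamma(D)|\}$. Hence
\[
\max_T\varphi_H(T)=\max_D\{H|D|-|\Gamma(D)|\}=HJ-K+\max_S\{|S|-Hn(S)\},
\]
where $S$ may be empty. Suppose that all thresholds $H_k$ are finite, so that $A$ has rank $K$. The display shows that $T_H$ contains all items exactly when $Hn(S)\ge|S|$ for all $S$. In that case $T_H$ separates and calibrates every factor. Conversely, if it does so, then it has rank $K$, and being a maximizer it contains all items. Since $\max_kH_k<1$, the formula follows. \done

\textbf{Proof of Theorem 2.} A one-to-one Borel map has a Borel inverse. By A3 and the equation $f_j(t_j)=f'_j(t'_j)$, every item is countably matched. Lemma 4 gives sufficiency. The two direct constructions after Case 3 give necessity. \done

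\textbf{Proof of Theorem 3.} We follow Doob (1949). Draw $\theta_*\sim\Pi$ and an infinite sample from \eqref{model}, and let $\theta'$ be a conditionally independent copy of $\theta_*$ given the sample. By the law of large numbers, the two parameters almost surely give the same law of $Y$. Their mean vectors are bounded, so they can be coupled into equivalent models as in Section 2.2. Theorem 1, applied conditionally on the loadings and hyperparameters of $\theta_*$, gives $d_k(\theta_*,\theta')=0$ almost surely.

The class of $\theta_*$ in the separable metric space defined by $d_k$ is thus almost surely a measurable function of the sample. By martingale convergence, the posterior probability of each set in a countable base of this space tends to the indicator that the set contains that class. The conclusion follows from Fubini's theorem. \done

\end{document}
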